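# Near-Optimal Multi-fidelity Bayesian Optimization under Arbitrary Gaussian Dependence between Fidelities

Claude

*Autonomous unpublished manuscript*

## Abstract

How little regret can a policy incur when it may pay for auxiliary information whose relation to the objective is described by an arbitrary joint Gaussian process? Song, Chen and Yue (2019) introduced this problem and bounded the regret of their algorithm by the mutual information it collects. That bound does not say how close the algorithm is to the best policy. In this paper, we replace mutual information by the *resolution cost*, the price of the cheapest design that tells near-optimal points apart. We propose MF-Design and bound its regret by resolution costs for every joint prior. We then prove that no policy improves on this bound in expectation by more than a polylogarithmic factor, provided the target has a periodic Matérn prior of any smoothness or a periodic squared exponential prior. The factor does not depend on the number of lower fidelities, their costs, or their correlation with the target. For the additive squared exponential model we obtain the optimal regret in closed form, and it can be polynomially smaller than the information-gain bound.

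## 1 Introduction

Cheap approximations of an expensive objective can be wrong in many ways. A simulator may be accurate in only one region, blur fine detail, or be useful only when combined with a second simulator. A multi-output Gaussian process (GP) can describe all of these situations.

Song et al. (2019) studied optimization in this generality. Their main theorem states that, with high probability, the regret of MF-MI-Greedy under budget $\Lambda$ is at most
$$C_1\sqrt{\Lambda\gamma_m}+C_2\,\alpha_\Lambda\gamma_{\mathcal L}.$$
Here $\gamma_m$ and $\gamma_{\mathcal L}$ are the information collected by its target and low-fidelity queries, and $\alpha_\Lambda$ is a threshold parameter. The first term is an assumed guarantee for a single-fidelity subroutine.

The theorem does not say whether the low-fidelity queries were worth buying. Mutual information also counts uncertainty that is irrelevant to optimization, such as an unknown constant offset. We give a bound that avoids both problems and show that it is tight. Our contributions are as follows.

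- We propose MF-Design (§4) and bound its regret for every joint GP, with no assumption on a subroutine (Theorem 1). Up to logarithmic factors, this implies an information-gain bound with the *best* set of low-fidelity queries (Corollary 2).
- We prove a lower bound for all policies that matches up to polylogarithmic factors (Theorem 3). It requires a stationary target on a periodic domain, and no structural relation between the fidelities.
- We compute the optimal regret of the additive squared exponential model (§6). In one regime it is of order $T^{1/4}$ up to logarithms, where $T$ is the budget in target queries. The information-gain bound is then at least of order $T^{1/2}$.

## 2 Background and Related Work

This section recalls the posterior formula we use and reviews the closest results.

### 2.1 Background on Gaussian Processes

Consider a GP indexed by actions $a$ and observed with independent $\mathcal N(0,\sigma^2)$ noise. Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of its covariance. A *design* $D$ is a finite multiset of actions. After observing $D$, the posterior standard deviation of the difference between the values at $a'$ and $a''$ is
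$$\mathrm{sd}_D(a',a'')=\sup\Big\{u(a')-u(a''):\ u\in\mathcal H,\ \|u\|^2+\sigma^{-2}\sum_{a\in D}u(a)^2\le1\Big\}.\tag{1}$$
This holds because the posterior covariance operator is $(I+\sigma^{-2}\sum_{a\in D}k_a\otimes k_a)^{-1}$, where $k_a$ represents evaluation at $a$.

### 2.2 Bayesian Optimization via Gaussian Processes

**Single-fidelity optimization.** Srinivas et al. (2010) bounded regret by the maximum information gain. For smooth priors, Scarlett (2018), in one dimension, and Iwazaki (2025) obtained $\widetilde O(\sqrt T)$ regret with high probability. Zheng (2026) proved expected regret $O(\sqrt T\log\log T)$ for the squared exponential kernel and $\widetilde O(\sqrt T)$ for Matérn smoothness $\nu>2$. The $\Omega(\sqrt T)$ lower bounds of Scarlett and Zheng compare two translates of a sample path. We borrow this use of translation invariance.

**Multi-fidelity optimization.** Kandasamy et al. (2016, 2017) prove upper bounds under bounded bias or smoothness across fidelities. Lu et al. (2026) bound simple regret in an autoregressive model. Mikkola et al. (2023) guard against unreliable sources by comparison with a single-fidelity method. Lower bounds are known when fidelities are described by bias bounds (Fiegel et al., 2020; Wang et al., 2023). We know of no earlier matching bounds for a general joint GP.

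**Experimental design.** Elimination with designs for pairwise differences is due to Soare et al. (2014). Wagenmaker et al. (2021) price measurements by their estimated gaps. Our algorithm adapts these ideas to a GP prior and paid auxiliary queries. The main new step is the lower bound.

## 3 Problem Statement

We use the model of Song et al. (2019).

**Payoff function and auxiliary functions.** The domain $\mathcal X$ is a compact metric space, possibly finite. The functions $\mathbf f=(f_1,\dots,f_m)$ are jointly Gaussian with a known prior, continuous sample paths, and pointwise variances at most $1$. The target is $f=f_m$.

We write $\mathcal H$ for the joint RKHS and $\mathcal H_m$ for that of the target. For $u\in\mathcal H$, the symbol $u(x)$ denotes its target component, whose $\mathcal H_m$ norm is at most $\|u\|$. Likewise, $\mathrm{sd}_D(x,x')$ refers to $f(x)-f(x')$.

**Action, reward, and cost.** The action $\langle x,\ell\rangle$ returns $f_\ell(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. It costs $\lambda_\ell\in(0,\lambda_m]$. Its reward is $f(x)$ if $\ell=m$, and zero otherwise. Put $c_\ell=\lambda_\ell/\lambda_m$ and $T=\Lambda/\lambda_m\ge2$.

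**Objective.** A policy chooses actions adaptively, possibly at random, with total cost at most $\Lambda$. Its aim is to maximize expected total reward.

For a continuous function $F$, write $F^*=\max F$ and $g_F=F^*-F$. We abbreviate $g=g_f$ and $S(\Delta)=\{x:g(x)\le\Delta\}$.

## 4 The Multi-fidelity Design Framework

MF-Design keeps a set of candidate maximizers and halves its tolerance in each round. Fix $\delta\in(0,1/2)$. Choose $B\ge1$, a finite set $Z\subseteq\mathcal X$, and a rounding map $x\mapsto[x]\in Z$ such that, with probability at least $1-\delta$,
$$\|f\|_\infty\le B,\qquad |f(x)-f([x])|\le1/T\quad\text{for all }x.\tag{2}$$
Let $\Delta_j=4B2^{-j}$, and let $J$ be the last index with $\Delta_J\ge2/T$. Put $\beta=2\log(2(J+1)|Z|^2/\delta)$. The price of a design is the sum of the prices of its actions.

> **Algorithm 1 (MF-Design).** Set $Z_0=Z$. For $j=0,\dots,J$:
>
> 1. Price $\langle x,\ell\rangle$ at $\hat p_j=Bc_\ell$ for $\ell<m$. Price $\langle x,m\rangle$ at $\hat p_j=\Delta_i$, where $i\le j$ is the last index with $[x]\in Z_i$.
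> 2. Find a cheapest design $D_j$ with $\mathrm{sd}_{D_j}(z,z')\le\Delta_j/(16\sqrt\beta)$ for all $z,z'\in Z_j$.
> 3. If $j=J$ or $\hat p_j(D_j)>T\Delta_j$, spend the remaining budget on target queries at one point of $Z_j$.
> 4. Otherwise perform $D_j$, compute the posterior mean $\mu$ of $f$, and set $Z_{j+1}=\{z\in Z_j:\mu(z)\ge\max_{Z_j}\mu-\Delta_j/8\}$.
>
> Halt as soon as the next action is unaffordable.

**Exploration phase.** Prices estimate regret. A low-fidelity query forfeits reward in proportion to its cost, while a target query loses only its gap. A design may mix fidelities and may query points that have already been eliminated. A cheapest design exists, because repeated target queries are feasible and prices take finitely many positive values.

**Optimization phase.** The algorithm commits when the next design would cost more than $T\Delta_j$, which bounds the total gap of all remaining queries.

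## 5 Theoretical Analysis

We first define regret and resolution cost, and then state the results. Proofs are in the Appendix.

### 5.1 Multi-fidelity Regret

**Definition 1 (Cumulative regret; Song et al., 2019).** If $\pi$ makes target queries at $x_1,\dots,x_{n_m}$, its regret is
$$R(\pi,\Lambda)=Tf^*-\sum_{t\le n_m}f(x_t)=\sum_{t\le n_m}g(x_t)+(T-n_m)f^*.\tag{3}$$

Song et al. assume $f^*\ge0$. Without this, wasting budget would earn negative regret. We therefore charge competing policies only on that event, and put
$$\mathrm{OPT}=\inf_\pi\mathbb E\big[R(\pi,\Lambda)\mathbf 1\{f^*\ge0\}\big].$$

**Definition 2 (Resolution cost).** Let $p_\Delta(\langle x,\ell\rangle)=Bc_\ell$ for $\ell<m$, and $p_\Delta(\langle x,m\rangle)=g(x)+\Delta$. Define
$$\mathcal C(\Delta)=\inf\Big\{p_\Delta(D):\ \mathrm{sd}_D(x,x')\le\frac{\Delta}{16\sqrt\beta}\ \text{ for all }x,x'\in S(\Delta)\Big\},$$
$$\Phi(f)=\sum_{j=0}^J\min\{T\Delta_j,\ \mathcal C(\Delta_j)\}.$$

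The quantity $\Phi$ is determined by the problem and the gap function $g$. It does not depend on the trajectory of any algorithm.

### 5.2 Regret Analysis

**Theorem 1.** *For every joint prior as in §3, with probability at least $1-2\delta$,*
$$R(\text{MF-Design},\Lambda)\le32\,\Phi(f)+5B.$$

For a low-fidelity design $\mathcal L$, let $\Lambda_{\mathcal L}$ be its cost. Let $\gamma_m(\mathcal L)$ be the supremum of $\mathbb I(\mathbf y_D;f\mid\mathbf y_{\mathcal L})$ over designs $D$ of at most $\lceil T\rceil$ target actions.

**Corollary 2.** *On the same event, with $C$ depending only on $\sigma$,*
$$R(\text{MF-Design},\Lambda)\le C\inf_{\mathcal L}\Big\{\sqrt{\beta T\gamma_m(\mathcal L)}+(J+1)B\,\frac{\Lambda_{\mathcal L}}{\lambda_m}+B\Big\}.$$

The set bought by MF-MI-Greedy satisfies $\Lambda_{\mathcal L}\le\alpha_\Lambda\gamma_{\mathcal L}$, and it is one candidate in this infimum. Corollary 2 thus recovers the form of the earlier theorem, with the maximum information gain in place of the realized one and $B$ in place of $f^*$.

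Our main result shows that $\Phi$ is the right quantity.

**Assumption A.** The domain is the torus $\mathbb R^d/\mathbb Z^d$. The target has constant mean and covariance $\sum_{\omega\in\mathbb Z^d}\hat k(\omega)e^{2\pi i\omega\cdot(x-x')}$, of one of two types:

- *Matérn:* $\hat k(\omega)$ is within constant factors of $(1+|\omega|)^{-2\nu-d}$, for some $\nu>0$.
- *Squared exponential:* $\hat k(\omega)\propto e^{-b\|\omega\|_2^2}$, for some $b>0$.

Under Assumption A we set $L=\log T$, $B=L$ and $\delta=T^{-2}$. We take for $Z$ a grid of size polynomial in $T$, fine enough for (2). Then $\beta=O(L)$.

**Theorem 3.** *Under Assumption A there are constants $C$ and $T_0$, depending only on $d$, $\sigma$ and the law of the target, with the following property. For every $T\ge T_0$, every $m$, all costs, and every joint prior as in §3 with this target marginal,*
$$L^{-C}\,\mathbb E\Phi-1\ \le\ \mathrm{OPT}\ \le\ \mathbb E\max\{R(\text{MF-Design},\Lambda),0\}\ \le\ 32\,\mathbb E\Phi+6L.$$
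*In particular, the expected regret of MF-Design is at most $(\log T)^{O(1)}(1+\mathrm{OPT})$.*

The lower fidelities may be nonstationary, rougher or smoother than the target, and arbitrarily correlated. They and their costs may vary with the budget. The competing policies include MF-MI-Greedy with any subroutine and any threshold.

The lower bound has three steps.

1. By duality, a large resolution cost yields a perturbation of all the fidelities that is expensive to detect and varies over the near-optimal set.
2. That variation may be too small to change the maximizer. We deform the target, nearly preserving its law, until it does. The main tool is a Fourier $n$-th root of a translation, which moves even a nowhere differentiable path with small second differences.
3. The perturbation depends on the sample path. We select it in a stable way, so that the hard instances can be averaged under the original prior.

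## 6 Example: The Additive Model

The experiments of Song et al. use additive errors and squared exponential kernels. We solve the periodic version of that model with a common kernel.

**Corollary 4.** *Let the target be squared exponential as in Assumption A, with variance at most $1/2$. Let $f_\ell=f+\zeta_\ell e_\ell$, where the $e_\ell$ are independent centered copies of $f$, $\zeta_\ell\in[0,1]$ and $\zeta_m=0$. Put*
$$\Psi=\min_{\ell\le m}\big(\sqrt{c_\ell T}+\zeta_\ell^2T\big).$$
*For fixed $m$ and large $T$, the quantities $1+\mathrm{OPT}$ and $1+\Psi$ agree up to a factor $(\log T)^{O(1)}$, uniformly in the $c_\ell$ and $\zeta_\ell$. MF-Design attains this rate.*

For example, take $m=2$, $c_1=T^{-1/2}$ and $\zeta_1=T^{-3/8}$. Then $\Psi$ is of order $T^{1/4}$. Even exact knowledge of $f_1$ leaves $f(x)$ with variance of order $\zeta_1^2\gg1/T$, so $\gamma_m(\mathcal L)\ge1$ for every $\mathcal L$ once $T$ is large. The information-gain bound is therefore at least of order $\sqrt T$, however the low-fidelity queries are chosen.

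## 7 Conclusion

We bounded multi-fidelity regret by resolution costs, and showed that the bound is optimal up to polylogarithmic factors for arbitrary Gaussian dependence between fidelities. The upper bound holds on any compact domain. The lower bound uses translation invariance and does not cover domains with boundary. We have not optimized the power of $\log T$, and we make no claim about the time needed to compute the designs.

## Appendix A. Proofs for §5 and §6

### A.1 Proof of Theorem 1

Given the history after a completed round $j$, the difference $f(z)-f(z')$ is Gaussian with standard deviation at most $\mathrm{sd}_{D_j}(z,z')$. By a union bound, with probability at least $1-\delta$, every completed round estimates all differences on $Z_j$ within $\Delta_j/16$. Assume this and (2).

Let $g_Z(z)=\max_Zf-f(z)$. A maximizer of $f$ on $Z$ is never removed. A point removed in round $j$ has $g_Z\ge\Delta_j/16$, and a retained point has $g_Z\le3\Delta_j/16$. Since also $g_Z\le2B=\Delta_0/2$, we have $g_Z\le\Delta_j/2$ on every $Z_j$.

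By (2), $g(z)\le g_Z(z)+1/T$ on $Z$, and $g(x)-2/T\le g_Z([x])\le g(x)+1/T$ on $\mathcal X$. As $\Delta_j\ge2/T$, it follows that
$$Z_j\subseteq S(\Delta_j),\qquad g(x)\le2\hat p_j(\langle x,m\rangle),\qquad \hat p_j\le16\,p_{\Delta_j}.$$
Hence $\hat p_j(D_j)\le16\,\mathcal C(\Delta_j)$.

By (3), a round that performs all or part of $D_j$ contributes regret at most $2\hat p_j(D_j)\le32\min\{T\Delta_j,\mathcal C(\Delta_j)\}$. Committing in round $j$ contributes at most $T\Delta_j$. This is at most $4$ if $j=J$, and at most $16\min\{T\Delta_j,\mathcal C(\Delta_j)\}$ otherwise. The unspent budget is less than $\lambda_m$ and contributes at most $B$. Summing proves the theorem. ∎

### A.2 Proof of Corollary 2

Start from $\mathcal L$ and append $k\le\lceil T\rceil$ target queries, each at a point of $S(\Delta)$ with the largest current posterior variance $v_t$. These variances are nonincreasing and at most $1$, and $\frac12\sum_t\log(1+v_t/\sigma^2)\le\gamma_m(\mathcal L)$ (Srinivas et al., 2010, Lemma 5.3). So the final variance on $S(\Delta)$ is at most $C\gamma_m(\mathcal L)/k$.

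Put $\Gamma=1024\,C\beta\gamma_m(\mathcal L)$. For $\Delta\ge\sqrt{\Gamma/T}$, the choice $k=\lceil\Gamma/\Delta^2\rceil$ gives
$$\mathcal C(\Delta)\le B\Lambda_{\mathcal L}/\lambda_m+2\Delta+2\Gamma/\Delta.$$
Using $T\Delta_j$ at the smaller levels and summing geometric series gives $\Phi\le(J+1)B\Lambda_{\mathcal L}/\lambda_m+16B+6\sqrt{\Gamma T}$. ∎

### A.3 Proof of Theorem 3

The middle inequality is immediate. The last follows from Theorem 1, because $|R|\le2T\|f\|_\infty$ and so the failure event contributes $O(1)$ by Cauchy–Schwarz. It remains to prove $\mathbb E\Phi\le L^C(1+\mathrm{OPT})$.

**Conventions.** The positive constants $C,c$ depend only on $d$, $\sigma$ and the target law, and $T$ is large. An event is *negligible* if its probability is at most $e^{-cL^2}$. A union of $T^C$ negligible events is negligible. Distances on the torus are in the maximum norm. Put $\kappa=\min(\nu,2)$ in the Matérn case and $\kappa=2$ otherwise.

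We use three facts.

**(F1) Suprema.** Consider a centered Gaussian field on a bounded subset of $\mathbb R^{2d}$. Suppose its standard deviations are at most $s\ge T^{-C}$, and its increments have standard deviations at most $T^C|y-y'|^c$. Then it has a continuous version, bounded in absolute value by $Ls$ outside a negligible event. This follows from Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007).

**(F2) Cameron–Martin formula** (Bogachev, 1998). For $u\in\mathcal H$ there is a function $\xi_u$ of $\mathbf f$, linear in $u$ and distributed as $\mathcal N(0,\|u\|^2)$, such that for measurable $\chi\ge0$,
$$\mathbb E\chi(\mathbf f)=\mathbb E\big[\chi(\mathbf f+u)\,e^{-\xi_u-\|u\|^2/2}\big].$$
The same holds for the target alone, with $\mathcal H_m$.

**(F3) Second-order multipliers.** For $T^{-C}\le r\le5$, direct summation gives $\sum_\omega\hat k(\omega)\min(1,|\omega|^4r^4)\le CLr^{2\kappa}$. Let $\mathsf M$ be a Fourier multiplier of modulus at most $C\min(1,|\omega|^2r^2)$. By Cauchy–Schwarz and (F1),
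$$\|\mathsf Mu\|_\infty\le CL^{1/2}r^\kappa\|u\|\quad(u\in\mathcal H_m),\qquad \|\mathsf Mf\|_\infty\le CL^{3/2}r^\kappa,$$
the latter outside a negligible event. By (F1) on pairs $(y,v)$, the latter bound also holds for $f(y+v)-2f(y)+f(y-v)$, simultaneously for all $y$ and all $|v|\le r$.

#### Step 1: Gap functions have low complexity

**Lemma 5.** *There is a set $\mathcal G$ of targets with negligible complement, partitioned into $N\le\exp(L^C)$ measurable classes. Membership in a class depends only on the gap function, and the following hold.*

*(i) On $\mathcal G$ we have $g\le L$. If $f$ and $F$ are in the same class, then $g_F+1/T\le2(g+1/T)$.*

*(ii) For $f\in\mathcal G$ and each level $\Delta=\Delta_j$, there is a set $Y\subseteq S(\Delta)$ of at most $L^C$ points such that every $u\in\mathcal H_m$ satisfies*
$$\operatorname{osc}_{S(\Delta)}u\le\Delta\|u\|/L+L^C\operatorname{osc}_Yu.$$

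*Proof.* Fix a level $\Delta$. We cover the torus by at most $T^C$ deterministic closed pieces. Each piece carries a function space $\mathcal P$ that contains the constants and has dimension $n_0\le L^C$. We arrange that, outside a negligible event:

- (P1) on each piece, $f$ is uniformly within $\Delta/16$ of $\mathcal P$, and each $u\in\mathcal H_m$ is within $\Delta\|u\|/(2(n_0+1)L)$ of $\mathcal P$;
- (P2) $S(\Delta)$ meets at most $L^C$ pieces.

In the squared exponential case, take a single piece and the trigonometric polynomials of degree at most $L$. The remaining spectral mass is at most $e^{-cL^2}$, which gives (P1).

In the Matérn case, take cubes of side $r\asymp(\Delta/L^3)^{1/\nu}$, and polynomials of degree less than a fixed integer $p>\nu$. Split $f$ at frequency $1/r$. The high part has standard deviation at most $Cr^\nu$. The order-$p$ derivatives of the low part have standard deviation at most $Cr^{\nu-p}$. Taylor's theorem and (F1) give approximation error $CLr^\nu$ for $f$. Cauchy–Schwarz in place of (F1) gives $Cr^\nu\|u\|$ for $u$. This proves (P1).

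For (P2) we argue as in the isolation lemma (Mulmuley et al., 1987). Tile the torus by cubes of side $\rho$, with $1/\rho$ even, and color them with $2^d$ colors by parity. Fix a color. For its cubes $Q$, take rescaled smooth bumps $\varphi_Q$ with disjoint supports and $\varphi_Q=1$ on $Q$.

For each fixed integer $k\ge0$, the Sobolev $H^k$ norm of $\sum b_Q\varphi_Q$ is at most $C\rho^{d/2-k}\|b\|_2$. Interpolating to order $\nu+d/2$ bounds its $\mathcal H_m$ norm by $C\rho^{-\nu}\|b\|_2$. By duality, the target covariance dominates $s^2\sum_Q\varphi_Q\otimes\varphi_Q$ with $s=c\rho^\nu$. We may therefore realize
$$f=f'+s\sum_Q\xi_Q\varphi_Q,$$
where $f'$ is continuous and independent of the i.i.d. standard normals $\xi_Q$. Then $\max_Qf=\max_Qf'+s\xi_Q$.

Choose $\rho\asymp(L\Delta)^{1/\nu}$ so that $s\ge4L\Delta$. If this requires $\rho>1/2$, there are only $L^C$ pieces in all and (P2) is trivial.

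Let $k=\lceil L^2\rceil$, and suppose the color has more than $k$ cubes. Condition on $f'$, on the set of $k$ cubes with the largest maxima, and on the $\xi_Q$ of the other cubes. The $k$ remaining variables are independent standard normals, each conditioned to exceed a threshold $t_Q$. Outside a negligible event all $\xi_Q\le L$, and hence all $t_Q\le L$.

If $S(\Delta)$ meets more than $k$ cubes of this color, each of the $k$ variables is at most $t_Q+\Delta/s$. Its conditional density is at most $1+\max(t_Q,0)\le 2L$, so this has conditional probability at most $2^{-k}$. Each cube meets at most $L^C$ pieces, and (P2) follows.

Let $\mathcal G$ be the set on which $g\le L$ and (P1) and (P2) hold at every level.

For (ii), consider a piece $Q$ that meets $S(\Delta)$. A barycentric spanner (Awerbuch and Kleinberg, 2008), obtained by maximizing a determinant, gives at most $n_0$ points $y_i\in Q\cap S(\Delta)$ such that
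$$P(y)=\sum_ib_i(y)P(y_i),\qquad |b_i(y)|\le1,$$
for all $P\in\mathcal P$ and $y\in Q\cap S(\Delta)$. In particular $\sum_ib_i(y)=1$. By (P1), $|u(y)-\sum_ib_i(y)u(y_i)|\le\Delta\|u\|/(2L)$. Take for $Y$ the union of these points over the pieces.

For (i), record at each level the pieces that meet $S(\Delta)$. For each of them, also record the first element of a fixed net in $\mathcal P$ that is within $\Delta/8$ of $g$ on that piece. Nets of size $(CLT)^{n_0}$ suffice, so there are at most $\exp(L^C)$ records. The classes are the sets of targets with equal records.

Given $y$, the smallest level $\Delta\ge g(y)$ is at most $\max(2g(y),4/T)$. If $F$ has the same record as $f$, then $g_F(y)\le g(y)+\Delta/4\le\frac32g(y)+1/T$. ∎

#### Step 2: A perturbation that is expensive to detect

For positive prices $p$ and $V>0$, put
$$\mathcal B(p,V)=\{u\in\mathcal H:\ \|u\|\le1,\ \ u(a)^2\le\sigma^2p(a)/V\text{ for all actions }a\}.$$
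The next lemma combines Elfving's (1952) duality with Maurey's sampling argument.

**Lemma 6.** *Let $\theta>0$. If $u(x)-u(x')\le\theta$ for all $u\in\mathcal B(p,V)$, then some design has $p(D)\le3V$ and $\mathrm{sd}_D(x,x')\le C\theta$.*

*Proof.* Let $\phi_a=k_a/\sigma$, so that $\|\phi_a\|\le1/\sigma$. The set $\mathcal B(p,V)$ is the polar of the union of the unit ball and the vectors $\pm\sqrt{V/p(a)}\,\phi_a$. By the bipolar theorem, $(k_x-k_{x'})/\theta$ lies in the closed convex hull of that union. Hence there is a finite sum
$$(k_x-k_{x'})/\theta=h+\sum_an_ab_a\phi_a,$$
with $\|h\|\le2$, $n_a\ge0$, $b_a=\pm\sqrt{p(a)/V}$ and $\sum_an_ab_a^2\le1$.

Let $D$ contain $N_a$ copies of $a$, where the $N_a$ are independent Poisson variables with means $n_a$. Put $h'=\sum_a(n_a-N_a)b_a\phi_a$. Then $\mathbb E\sum_aN_ab_a^2\le1$ and $\mathbb E\|h'\|^2\le\sigma^{-2}$. By Markov's inequality, some outcome has $\sum_aN_ab_a^2\le3$ and $\|h'\|^2\le3\sigma^{-2}$.

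This design has price at most $3V$. By Cauchy–Schwarz, every $u$ admissible in (1) satisfies $u(x)-u(x')\le\theta(2+\sqrt3/\sigma+\sqrt3)$. ∎

Write $p^F_\Delta$ for the prices of Definition 2 when the target is $F$.

**Lemma 7.** *There is a constant $C_0$ such that the following holds for every constant $K\ge C_0$, with $\eta=L^{-K}$. For each $F\in\mathcal G$ with $\Phi(F)>0$ there exist*

- *powers of two $\Delta\in[2/T,10L]$ and $V\in[L^{-C_0}\Phi(F),\,T\Delta]$,*
- *points $x_0,x_1$ with $g_F(x_0),g_F(x_1)\le\Delta$, and*
- *a function $u\in\mathcal B(p^F_\Delta,V)$,*

*such that*
$$\|u\|\le L^{C_0}\eta,\qquad|u(x_1)-u(x_0)|\ge\eta\Delta/2,\qquad|u(y)-u(x_0)|\le\eta\,(g_F(y)+\Delta)\ \text{ for all }y.$$

*Proof.* Let $\Delta'$ be the level with the largest term in $\Phi(F)$, and let $Y$ be its set from Lemma 5(ii). Let $V$ be that term divided by $4|Y|^2$ and rounded down to a power of two.

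Suppose every $u\in\mathcal B(p^F_{\Delta'},V)$ had $\operatorname{osc}_Yu\le L^{-C'}\Delta'$, for a large constant $C'$. Combine the designs that Lemma 6 gives for all pairs in $Y$. The total price is at most $3|Y|^2V<\mathcal C(\Delta')$. By (1) and Lemma 5(ii), all differences on $S(\Delta')$ then have standard deviation at most $2\Delta'/L\le\Delta'/(16\sqrt\beta)$. This contradicts the definition of $\mathcal C(\Delta')$.

So some $\tilde u\in\mathcal B(p^F_{\Delta'},V)$ has larger oscillation on $Y$. Let $x_0$ maximize $F$. Then
$$r_0=\max_y\frac{|\tilde u(y)-\tilde u(x_0)|}{g_F(y)+\Delta'}\ge\frac{L^{-C'}}4.$$
Let $x_1$ attain this maximum. Round $g_F(x_1)+\Delta'$ up to a power of two $\Delta$, and put $u=\eta\tilde u/r_0$. Since $\Delta\ge\Delta'$, all the claims hold when $C_0$ is large enough. ∎

#### Step 3: Making the perturbation change the maximizer

For continuous $F$ and $u$, define the *ambiguity*
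$$A(F,u)=(F+u)^*+(F-u)^*-2F^*.$$
Evaluating the two maxima at $y$ and $y'$, in either order, gives
$$A(F,u)\ge|u(y)-u(y')|-g_F(y)-g_F(y').\tag{4}$$

Fix $\Delta\in[2/T,10L]$. Put $\bar\Delta=L^3\Delta$ and $n=\lceil L^{K'}\rceil$, where the constant $K'$ is chosen after $K$. We use two kinds of deformation.

*Wells.* For $r\in(0,1]$ there is $\psi_r\in\mathcal H_m$ with
$$0\le\psi_r(y)\le C|y|^2/r^2,\qquad\psi_r(y)\ge1\ \text{ for }|y|\ge r,\qquad\|\psi_r\|\le Cr^{-\kappa}.$$
If $\kappa=2$, take $r^{-2}\sum_i(1-\cos2\pi y_i)$. Otherwise take $1-\varphi(y/r)$, where $\varphi$ is smooth, $0\le\varphi\le\varphi(0)=1$, and $\varphi$ is supported in $|y|<1/2$. Its norm is bounded as in Lemma 5.

Let $j_*$ be the largest $j\ge0$ with $2^{-j\kappa}\ge L\Delta$, or $0$ if there is none. Put $\rho=2^{-j_*}$, so that $\rho^\kappa\le4L\Delta$. For $1\le j\le j_*$ and $z$ in a regular grid $\Gamma_j$ of mesh $c\,2^{-j}$, define
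$$w_{j,z}=-20\Delta\,\psi_{2^{-j}}(\cdot-z).$$
Then $\|w_{j,z}\|\le C/L$. Choose the mesh constant so that the grid point $z$ nearest to any $x$ satisfies $|x-z|\le2^{-j-1}$ and $w_{j,z}(x)\ge-\Delta$. For $j\in\{-1,0\}$, put $\Gamma_j=\{0\}$ and $w_{j,0}=0$.

*Roots of translations.* For $v\in\mathbb R^d$, choose an odd function $\phi_v:\mathbb Z^d\to[-\pi,\pi]$ with $e^{i\phi_v(\omega)}=e^{-2\pi i\omega\cdot v}$. Let $U_v$ be the Fourier multiplier $e^{i\phi_v(\omega)/n}$.

This map rotates each pair of sine and cosine coefficients and fixes the constant coefficient. It therefore preserves the law of $f$, the norm of $\mathcal H_m$, and averages over the torus. Moreover $U_v^nF=F(\cdot-v)$. The multiplier of $n^2(U_v^{i+1}-2U_v^i+U_v^{i-1})$ has modulus at most $\phi_v(\omega)^2\le C\min(1,|\omega|^2|v|^2)$, so (F3) applies to it.

Let $\mathcal V$ be the set of $v\in(\rho/n^2)\mathbb Z^d$ with $|v|\le5\rho$.

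*Moves.* A *move* is a tuple $(j,z,z',t,U)$ with $0\le j\le j_*$, $z\in\Gamma_{j-1}$, $z'\in\Gamma_j$, $t\in\{0,1/n,\dots,1\}$, and $U=U_v^i$ for some $v\in\mathcal V$ and $0\le i\le n$. It sends $f$ to
$$F=U(f+w),\qquad w=(1-t)\,w_{j-1,z}+t\,w_{j,z'}.$$
A function is *anchored* for the move if it is continuous and all its maximizers are within $5\cdot2^{-j}$ of both $z$ and $z'$.

There are at most $T^C$ moves, and at most $L^C$ choices of $(j,t,U)$. For a given $j$, a function is anchored for at most $C$ pairs $(z,z')$.

**Lemma 8.** *Let $K\ge C_0+5$, and let $K'$ be large enough. For every $f$ outside a negligible event, the following holds. Suppose that $g(x_0),g(x_1)\le11\Delta$ and that $u\in\mathcal H_m$ satisfies*
$$\|u\|\le L^{C_0}\eta,\qquad|u(x_1)-u(x_0)|\ge\eta\Delta/2,\qquad|u(y)-u(x_0)|\le6\eta\,(g(y)+\Delta)\ \text{ for all }y.$$
*Then some move, with $F=U(f+w)$, satisfies:*

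*(a) $A(F,u)\ge L^{-C}\Delta$;*

*(b) $g\le2g_F+4\bar\Delta$;*

*(c) $|U^{-1}u(y)-u(x_0)|\le L^{C_0+4}\eta\,(g(y)+\Delta)$ for all $y$;*

*(d) $f+w+sU^{-1}u$ is anchored for each $s\in\{-1,0,1\}$.*

*Proof.* By (F3) and $\rho^\kappa\le4L\Delta$, the following hold outside a negligible event. First, since $g\ge0$,
$$g(y+v')\le2g(y)+\bar\Delta\qquad\text{for all }y\text{ and }|v'|\le5\rho.\tag{5}$$
Second, for every $v\in\mathcal V$ and every $w$ of a move, the functions $U_v^i(f+w)$ are continuous, and their second differences in $i$ are at most $\bar\Delta/n^2$ in supremum norm. It is enough to check $n$ consecutive indices, because $U_v^n$ is a translation. The second differences of $U_v^iu$ are at most $\|u\|\bar\Delta/n^2$.

We use an elementary fact about a real sequence whose second differences are bounded by $\epsilon/n^2$ in absolute value. On $n+1$ consecutive indices it is within $\epsilon$ of the linear interpolation of its end values. Its second differences with any step $i\le n$ are at most $\epsilon$ in absolute value.

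Property (c) holds for every move. Indeed, $U_v^{-i}u(y)$ is within $\|u\|\bar\Delta$ of a convex combination of $u(y)$ and $u(y+v)$. Now apply (5) and the hypotheses on $u$.

Let $x^*$ maximize $f$. Choose $x\in\{x_0,x_1\}$ with $|u(x)-u(x^*)|\ge\eta\Delta/4$. Let $z_j\in\Gamma_j$ be nearest to $x$, and write $w_j=w_{j,z_j}$. We use only moves with centers $z_{j-1},z_j$.

For these moves $w\le0$ and $w(x)\ge-\Delta$, so
$$g\le g_{f+w}+12\Delta.\tag{6}$$
If $|y-x|\ge4\cdot2^{-j}$, which is possible only for $j\ge3$, then $w(y)\le-20\Delta$. Hence
$$(f+w)(x)-(f+w)(y)\ge g(y)+8\Delta.$$
By (c), adding $sU^{-1}u$ changes the left side by at most $(g(y)+13\Delta)/4$. So all maximizers of $f+w+sU^{-1}u$ are within $4\cdot2^{-j}$ of $x$. This proves (d).

We now build a sequence of moved functions $F_i$, starting at $f$, with maximizers $y_i$, starting at $x^*$. We will bound $\sum_ig_{F_i}(y_{i+1})$. The sequence consists of several legs, and we restart the index on each leg.

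*Legs $j=1,\dots,j_*$.* Put $h=w_j-w_{j-1}$ and $F_i=f+w_{j-1}+(i/n)h$ for $0\le i\le n$. Optimality of $y_{i+1}$ for $F_{i+1}$ gives
$$g_{F_i}(y_{i+1})\le\big(h(y_{i+1})-h(y_i)\big)/n.$$
All the $y_i$ are within $4\cdot2^{-j}$ of $x$, where $|h|\le C\Delta$. The sum over the leg telescopes and is at most $C\Delta/n$.

*The last leg.* The current maximizer $y_0$ of $f+w_{j_*}$ is within $4\rho$ of $x$. Choose $v\in\mathcal V$ with $|y_0+v-x|\le\rho/n^2$. Put $F_i=U_v^i(f+w_{j_*})$ and take $y_n=y_0+v$. Evaluating the second difference at $y_{i+1}$ gives
$$g_{F_i}(y_{i+1})\le F_i^*-2F_{i+1}^*+F_{i+2}^*+\bar\Delta/n^2.$$
The sequence $F_i^*$ has period $n$, so its second differences sum to zero over a period. The sum over this leg is therefore at most $\bar\Delta/n$.

*Property (b).* On the earlier legs it follows from (6). On the last leg, interpolation between $F_k$ and $F_{k+n}$ shows that $F_i^*\le F_k^*+\bar\Delta$ for all $i,k$. Together with $F_0\ge2F_i-F_{2i}-\bar\Delta$, this gives $g_{F_0}\le2g_{F_i}+3\bar\Delta$ for $0\le i\le n$. Now (6) gives (b).

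*Property (a).* The final maximizer is $x+v'$ with $|v'|\le\rho/n^2$. The expression
$$u(x+v')-u(x)-\tfrac1n\big(u(x+nv')-u(x)\big)$$
is given by a multiplier as in (F3), with $r=\rho/n$. So it is at most $\bar\Delta n^{-\kappa}$ in absolute value. By (5) and the hypotheses, $|u(x+nv')-u(x)|\le\bar\Delta$. Hence $|u(x+v')-u(x)|\le\bar\Delta(n^{-\kappa}+n^{-1})$.

Apply (4) to consecutive maximizers and sum over all legs:
$$\sum A(F_i,u)\ \ge\ \frac{\eta\Delta}4-\bar\Delta\,(n^{-\kappa}+2n^{-1})-\frac{CL\Delta}n\ \ge\ \frac{\eta\Delta}8,$$
if $K'$ is large enough. There are at most $CLn$ terms, so one of them satisfies (a). ∎

#### Step 4: Testing

Fix a policy. For a deterministic instance $\mathbf F$ with target $F$, let $\mathcal R(\mathbf F)\ge0$ be the policy's expected regret multiplied by $\mathbf 1\{F^*\ge0\}$.

**Lemma 9.** *Let $100\Delta\le W\le T\Delta$ and $0<\epsilon\le1$. Suppose that $A(F,u)\ge\epsilon\Delta$, that $(F+su)^*\ge1$ for $s\in\{-1,0,1\}$, and that for all $x$,*
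$$u(\langle x,\ell\rangle)^2\le\sigma^2c_\ell/W\quad(\ell<m),\qquad u(x)^2\le\sigma^2(g_F(x)+\Delta)/W.$$
*Then $\sum_{s\in\{-1,0,1\}}\mathcal R(\mathbf F+su)\ge\epsilon W/1600$, whatever the lower fidelities of $\mathbf F$ are.*

*Proof.* We may assume $\mathcal R(\mathbf F)\le W/100$. Stop the policy at termination or after $k=\lfloor W/(100\Delta)\rfloor$ target queries, whichever comes first. Let $P_s$ be the law of the stopped history under $\mathbf F+su$.

The number of actions is bounded, so the chain rule applies. With (3) and $F^*\ge1$ it gives
$$\mathrm{KL}(P_0\|P_{\pm1})\le\frac{\mathcal R(\mathbf F)+k\Delta}{2W}\le\frac1{100}.$$
By Pinsker's inequality, both total variation distances are below $1/4$.

Let $k'\le k$ be the number of target queries in the stopped history. The regret under $\mathbf F+su$ is at least
$$\Sigma_s=\sum_{t\le k'}g_{F+su}(x_t)+(k-k')(F+su)^*.$$
Both $g_{F+u}+g_{F-u}$ and $(F+u)^*+(F-u)^*$ are at least $A(F,u)$. So $\Sigma_1+\Sigma_{-1}\ge k\epsilon\Delta$ on every history.

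For one sign $s$, the event $\Sigma_s\ge k\epsilon\Delta/2$ has $P_0$-probability at least $1/2$, and hence $P_s$-probability at least $1/4$. Finally, $k\Delta\ge W/200$. ∎

#### Step 5: Averaging over the prior

Put $\vartheta=\log(3N)\le L^C$. Fix $K$ so large that $L^{C_0+5}\eta\,\vartheta\le1$, and then fix $K'$ as in Lemma 8.

In each class $\tau$ on which $\Phi$ is not identically zero, choose $F_\tau$ with $\Phi(F_\tau)\ge\frac12\sup_\tau\Phi$. Let $\Delta_\tau,V_\tau,u_\tau$ be given by Lemma 7.

We have $\Phi\le8LT$. So the complement of $\mathcal G$ and the classes with $V_\tau\le L^6$ contribute at most $L^C$ to $\mathbb E\Phi$. If no other classes exist, we are done. Otherwise the remaining pairs $(\Delta_\tau,V_\tau)$ take $O(L^2)$ values. Hence there is a family $\mathcal T$ of classes with a common pair $(\Delta,V)$, where $V>L^6$, whose union $E$ satisfies
$$\mathbb E\Phi\le L^C\big(1+V\,\mathbb P(E)\big).\tag{7}$$

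The average $\bar f$ of $f$ over the torus is a nondegenerate Gaussian variable independent of $g$. Let $E'$ be the part of $E$ on which $\bar f\ge3$, Lemma 8 applies, and $|\xi_w|\le1$ for the $w$ of every move. Since $\|w\|\le C/L$,
$$\mathbb P(E')\ge c\,\mathbb P(E)-e^{-cL^2}.\tag{8}$$

We select a class by the exponential mechanism of McSherry and Talwar (2007). For continuous $F,F'$ and $\tau\in\mathcal T$, put
$$\operatorname{dist}(F,F')=\Big\|\log\frac{g_F+\Delta}{g_{F'}+\Delta}\Big\|_\infty,\qquad q_\tau(F)=\frac{e^{-\vartheta\operatorname{dist}(F,F_\tau)}}{\sum_{\tau'\in\mathcal T}e^{-\vartheta\operatorname{dist}(F,F_{\tau'})}}.$$
Call $\tau$ *close* to $f$ if $\operatorname{dist}(f,F_\tau)\le\log6$. If $f\in E$, its own class is at distance at most $\log2$. The classes that are not close thus have total weight at most $Ne^{-\vartheta}\le1/2$.

For $f\in E'$ and a close $\tau$, the function $u_\tau$ satisfies the hypotheses of Lemma 8. For a move $\mathsf m$, let $E_{\tau,\mathsf m}$ be the set of $f\in E'$ such that $\tau$ is close to $f$ and $\mathsf m$ satisfies (a)–(d) for $u_\tau$. Then
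$$\sum_{\tau,\mathsf m}q_\tau(f)\,\mathbf 1\{f\in E_{\tau,\mathsf m}\}\ge\tfrac12\,\mathbf 1\{f\in E'\}.\tag{9}$$

Define $Q_{\tau,\mathsf m}(F)=q_\tau(U^{-1}F-w)$ if $U^{-1}F$ is anchored for $\mathsf m$, and $Q_{\tau,\mathsf m}(F)=0$ otherwise. The counts stated before Lemma 8, together with $\sum_\tau q_\tau=1$, give
$$\sum_{\tau,\mathsf m}Q_{\tau,\mathsf m}\le L^C.\tag{10}$$

Now let $f\in E_{\tau,\mathsf m}$ and $F=U(f+w)$. We check two things.

*The instance is hard.* By (b), $g_{F_\tau}+\Delta\le L^4(g_F+\Delta)$. So $u_\tau$ satisfies the displayed conditions of Lemma 9 with $W=V/L^4$, and $100\Delta\le W\le T\Delta$. The average of $F+su_\tau$ is at least $3-C/L$, so its maximum exceeds $1$. By (a) and Lemma 9, every instance $\mathbf F$ with target $F$ satisfies
$$\sum_s\mathcal R(\mathbf F+su_\tau)\ge L^{-C}V.\tag{11}$$

*The weight is stable.* Put $\epsilon_0=L^{C_0+4}\eta\le1/(L\vartheta)$. By (c), adding $sU^{-1}u_\tau$ to $f$ changes its gap function by at most $2\epsilon_0(g+\Delta)$. The two functions are thus at distance at most $4\epsilon_0$. With (d), this gives
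$$Q_{\tau,\mathsf m}(F+su_\tau)=q_\tau(f+sU^{-1}u_\tau)\ge e^{-8\vartheta\epsilon_0}q_\tau(f)\ge q_\tau(f)/2.\tag{12}$$

Write $\chi=q_\tau\mathbf 1_{E_{\tau,\mathsf m}}\le1$. Apply (F2) with the three shifts $su_\tau$, and keep only the event $|\xi_{u_\tau}|\le1$. By (11) and (12),
$$\mathbb E\big[\mathcal R(\mathbf f)\,Q_{\tau,\mathsf m}(f)\big]\ge L^{-C}V\Big(\mathbb E\chi(U^{-1}f-w)-\mathbb P(|\xi_{u_\tau}|>1)\Big).$$
Since $U$ preserves the law of $f$, and $|\xi_w|\le1$ on $E'$, (F2) also gives
$$\mathbb E\chi(U^{-1}f-w)=\mathbb E\chi(f-w)\ge e^{-2}\,\mathbb E\chi(f).$$
Because $\|u_\tau\|\le1/(L\vartheta)$, the probabilities $\mathbb P(|\xi_{u_\tau}|>1)$ sum over all pairs $(\tau,\mathsf m)$ to at most $2NT^Ce^{-L^2\vartheta^2/2}\le e^{-cL^2}$.

Summing over $(\tau,\mathsf m)$ and using (8), (9) and (10), we obtain
$$\mathbb E\mathcal R(\mathbf f)\ge L^{-C}V\big(\mathbb P(E)-e^{-cL^2}\big).$$
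As $V\le10LT$, (7) yields $\mathbb E\Phi\le L^C(1+\mathbb E\mathcal R(\mathbf f))$. The policy was arbitrary, which proves Theorem 3. ∎

### A.4 Proof of Corollary 4

Constants may now depend on $m$. By Theorem 3, it suffices to compare $1+\mathbb E\Phi$ with $1+\Psi$. The elements of $\mathcal H$ have the form $u_\ell=u_m+\zeta_\ell v_\ell$. The squared norm is the least value of $\|u_m\|^2+\sum_\ell\|v_\ell\|^2$, with norms taken in $\mathcal H_m$.

We first show that
$$\mathbb P(\operatorname{diam}S(\Delta)\ge r)\le C\Delta/r^2.\tag{13}$$
On this event, one of the $2d$ functions $h\in\{\cos2\pi y_i,\sin2\pi y_i\}$ oscillates by at least $r$ on $S(\Delta)$. Write $f=f^\perp+\xi h$, where $\xi$ is independent of $f^\perp$ and has bounded density.

The function $t\mapsto(f^\perp+th)^*$ is convex and $1$-Lipschitz. Its second difference with step $s$ is therefore nonnegative and has integral at most $2s^2$. Hence $\mathbb EA(f,sh)\le Cs^2$. For $s=4\Delta/r$, oscillation at least $r$ implies $A(f,sh)\ge2\Delta$ by (4). Markov's inequality proves (13).

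**Upper bound.** Fix a level $\Delta$. For $f\in\mathcal G$, query the target $\lceil L^C/\Delta^2\rceil$ times at each point of the set $Y$ of Lemma 5. By (1), $\mathcal C(\Delta)\le L^C(\Delta+1/\Delta)$. Thus $\mathbb E\Phi\le L^C\sqrt T$, which is the term $\ell=m$.

For $\ell<m$, query $f_\ell$ exactly $k$ times at each point of the regular grid with $2\lceil L\rceil+1$ points per axis. Any $u$ admissible in (1) has $|u_\ell|\le\sigma/\sqrt k$ on this grid. Also, $u_\ell$ is within $e^{-cL^2}$, in $C^1$ norm, of a trigonometric polynomial of degree at most $L$. Discrete Fourier inversion therefore gives
$$\|\nabla u_m\|_\infty\le L^C(k^{-1/2}+\zeta),\qquad\zeta=\zeta_\ell+1/T.$$

Let $r=\operatorname{diam}S(\Delta)$. If $r\zeta\le L^{-C'}\Delta$ for a large constant $C'$, a suitable $k$ gives $\mathcal C(\Delta)\le L^C(1+c_\ell r^2/\Delta^2)$. By (13), this condition fails with probability at most $L^C\zeta^2/\Delta$, and $\mathbb Er^2\le CL\Delta$. So
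$$\mathbb E\min\{T\Delta,\mathcal C(\Delta)\}\le L^C\big(1+\min\{T\Delta,c_\ell/\Delta\}+T\zeta^2\big)\le L^C\big(1+\sqrt{c_\ell T}+\zeta_\ell^2T\big).$$
Summing over the $O(L)$ levels gives $\mathbb E\Phi\le L^C(1+\Psi)$.

**Lower bound.** We may assume $\Psi\ge L^4$. Note that $\Psi\le\sqrt T$. Choose a level $\Delta$ within a factor two of $\Psi/(TL^2)$, and let $x^*$ maximize $f$. With probability at least $1/2$,
$$|y-x^*|^2/L^2-\Delta\le g(y)\le L\,|y-x^*|^2\qquad\text{for all }y.$$
The right inequality follows from a bound on the Hessian of $f$. The left follows from (13), applied to $S(4r^2/L^2)$ for the $O(L)$ dyadic values $r\in[\sqrt\Delta/2,1]$.

On this event, put $u_m(y)=c\sqrt{\Psi/T}\,\sin2\pi(y_1-x_1^*)$. For $\ell<m$, set $u_\ell=0$ if $\zeta_\ell^2T\ge\Psi/2$. Otherwise set $u_\ell=u_m$; in that case $c_\ell\ge\Psi^2/(4T)$. For small $c$ we have $\|u\|^2\le1/2$, and $u(a)^2/\sigma^2\le L^3p_\Delta(a)/\Psi$ for every action $a$.

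Hence $u$ is admissible in (1) for every design of price at most $\Psi/(2L^3)$. The set $S(\Delta)$ contains the ball of radius $\sqrt{\Delta/L}$ about $x^*$, on which $u_m$ oscillates by at least $c\Delta\sqrt L>\Delta$. So no such design is feasible in Definition 2, and $\min\{T\Delta,\mathcal C(\Delta)\}\ge\Psi/(2L^3)$. Taking expectations gives $\mathbb E\Phi\ge\Psi/(4L^3)$. ∎
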